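\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Rl}{R_{\mathrm{lin}}}
\newcommand{\Rf}{R_{\mathrm{fun}}}
\newcommand{\Rx}{R_{\mathrm{ex}}}

\begin{document}

\title{Decode-Forward is Second-Order Optimal at Low SNR for Computing Real Linear Combinations in the Two-Way Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the Gaussian two-way relay channel with non-adaptive users and ask how much compute-forward can gain over decode-forward at low SNR. If the relay decodes a real linear combination of the two codewords, then for arbitrary codebooks the sum rate exceeds the multiple access sum capacity by at most $\frac23Q^3$ nats, where $Q$ is the total SNR at the relay. When each user has SNR $P\to0$, the best rate per user in this class is $\frac14\log(1+2P)+P^{3+o(1)}$. It therefore equals $P/2-P^2/2+O(P^3)$, whereas the cut-set bound allows $P/2-P^2/4$. For more general relays we prove bounds that improve the second-order term of the cut-set bound but do not meet decode-forward. Up to $O(P^3)$, the rate is at most $P/2-5P^2/12$ if the relay decodes any function that is one-to-one in each message. It is at most $P/2-7P^2/20$ for any relay strategy on the symmetric channel without direct link.
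\end{abstract}

\section{Introduction}
\IEEEPARstart{T}{he} two-way relay channel (TWRC) adds a relay to Shannon's two-way channel \cite{shannon}. Each user knows its own message, so a function of the two messages is all that the relay has to deliver. A basic question is how much can be gained by decoding such a function instead of both messages. In this paper, we study this question for the Gaussian channel at low signal-to-noise ratio (SNR).

In decode-forward (DF) \cite{rankov,xie}, the relay recovers both messages. When each user has SNR $P$, this limits the rate per user to $\frac14\log(1+2P)$. In compute-forward \cite{nazer,wilson,nam}, the relay recovers a sum of lattice codewords at rate $\frac12\log(\frac12+P)$. This approaches the cut-set bound $\frac12\log(1+P)$ at high SNR, but gives nothing for $P\le\frac12$.

Several schemes improve on both strategies. Zhong and Vu \cite{zhong} superposed a decoded Gaussian layer and a computed lattice layer, and found rates outside the time-shared region. Zhu and Gastpar \cite{zhu} used nested linear codes with non-Gaussian inputs to improve both rates at moderate SNR. Lim \emph{et al.} \cite{lim} developed a general theory of such codes.

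Less is known about how far these improvements can go. Wilson \emph{et al.} \cite{wilson} observed that DF is optimal to first order as $P\to0$. At second order, DF gives $P/2-P^2/2$ and the cut-set bound gives $P/2-P^2/4$. A rate $P/2-\rho P^2$ has wideband slope $1/(2\rho)$ \cite{verdu}, so these bounds leave a factor of two in the bandwidth needed near the minimum energy per bit. The cut-set bound has been improved for the one-way Gaussian relay channel \cite{wu}. For the present problems it is the benchmark in \cite{wilson,nam,lim}, and we know of no published improvement of its second-order term.

Our main result closes this gap when the relay decodes a real linear combination of the transmitted codewords. No codebooks of any structure can gain more than $O(P^3)$ over DF (Theorem~\ref{thm:lin}), so the optimal wideband slope is $1$. The exponent $3$ cannot be improved, since a sparse scheme gains a constant times $P^3/\log(1/P)$ (Theorem~\ref{thm:ach}).

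The method also applies to general relays, with weaker constants (Theorem~\ref{thm:gen}). The slope is at most $6/5$ if the relay decodes any function that is one-to-one in each message. It is at most $10/7$ for every relay strategy on the symmetric channel without direct link. We do not determine the exact slope in these two settings.

Both converses turn one user's interference into exactly Gaussian noise. The map and the integration by parts that we use come from Talagrand's proof of the Gaussian transportation inequality \cite{talagrand}, and the slope bound is a form of an inequality of Bakry and Ledoux \cite{bakry}. Polyanskiy and Wu \cite{pw} used transportation to prove outer bounds for interference channels. The new point here is that the cost of the transformation cancels exactly against another term of the converse. This is what gives third-order accuracy in Theorem~\ref{thm:lin}.

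\section{Channel Model}
\subsection{Gaussian TWRC model}
Over a block of $n$ channel uses, the outputs are
\begin{align}
Y_1&=X_r+\gamma X_2+Z_1,\nonumber\\
Y_2&=X_r+\gamma X_1+Z_2,\nonumber\\
Y&=X_1+X_2+Z, \label{eq:model}
\end{align}
where $Y$ is received by the relay, $\gamma$ is the gain of the direct link, and the noises are independent $\cN(0,I_n)$ vectors. The inputs satisfy $\|X_k\|^2\le nP_k$ for $k=1,2,r$.

The messages $M_1,M_2$ are independent and uniform, with rates $R_1,R_2$. Throughout, the users are \emph{non-adaptive}: $X_k$ is a function of $M_k$ alone. The relay input is any causal function of $Y$. User $k$ decodes from $(M_k,Y_k)$.

Logarithms are natural, $C(x)=\frac12\log(1+x)$, and $h_b$ is the binary entropy function. We write $M=(M_1,M_2)$, $S=X_1+X_2$ and $Q=P_1+P_2$.

\subsection{Tasks of the relay}
We consider three tasks. In each, achievability means that the average error probability vanishes as $n\to\infty$.
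\begin{itemize}
\item \emph{Linear computation.} The encoders are one-to-one, and the relay decodes the real vector $X_1+\beta X_2$ for some scalar $\beta\ne0$, which may depend on the code.
\item \emph{Function computation.} The relay decodes $w(M_1,M_2)$ for some $w$ that is one-to-one in each argument when the other is fixed. An example is the modulo sum of the messages.
\item \emph{Exchange.} Each user decodes the other's message, and the relay need not decode anything. For this task we take $\gamma=0$ and $P_r=P_1=P_2$.
\end{itemize}
For $P_1=P_2=P$, let $\Rl(P)$, $\Rf(P)$ and $\Rx(P)$ be the suprema of the achievable symmetric rates. Each lies between the DF rate $\frac12C(2P)$ and the cut-set bound $C(P)$. The first two involve only the uplink, so they do not depend on the direct link.

\begin{rem}
DF performs linear computation. So do the lattice schemes of \cite{wilson,nam} and the combined scheme of \cite{zhong}, because at positive lattice rates the modulo sum and $Y$ determine the real sum with high probability \cite{succ}.
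\end{rem}

\section{An Outer Bound for Linear Computation}
In this section, we bound the gain of linear computation over DF. This gain comes from the uncertainty about $X_1$ that remains once the combination is known. We remove that uncertainty by revealing $X_1+G$, where $G$ is Gaussian and independent of $X_1$. We build $G$ from $X_2$, so that $X_1+G$ is close to a known vector plus independent noise. It then carries little new information, and the uncertainty must have been small.

\subsection{Two lemmas}
\begin{lem}\label{lem:map}
Let $F\in\R^n$ take finitely many values, and let $Z'\sim\cN(0,I_n)$ be independent of $F$. There is a bijection $T$ of $\R^n$ such that $G=T(F+Z')$ is $\cN(0,I_n)$ and
\begin{equation}
\E\langle F,G\rangle\ge 2I(F;F+Z'). \label{eq:corr}
\end{equation}
\end{lem}

\begin{proof}
Let $V=F+Z'$, and let $\varphi,\Phi$ be the standard normal density and distribution function. Given $V^{i-1}$, the density and distribution function of $V_i$ are
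\begin{align*}
p_i(v)&=\E[\varphi(v-F_i)\mid V^{i-1}],\\
\Pi_i(v)&=\E[\Phi(v-F_i)\mid V^{i-1}].
\end{align*}
Set $G_i=\Phi^{-1}(\Pi_i(V_i))$. This is the Knothe--Rosenblatt map. It is a bijection, and $G_i$ is standard normal given $V^{i-1}$. Hence $G\sim\cN(0,I_n)$. Also $|G_i-V_i|\le\max|F_i|$.

Let $d_i=\partial G_i/\partial V_i=p_i(V_i)/\varphi(G_i)$. The function $\varphi\circ\Phi^{-1}$ is concave, so Jensen's inequality gives $p_i(v)\le\varphi(\Phi^{-1}(\Pi_i(v)))$. Thus $0<d_i\le1$.

We use Gaussian integration by parts twice. Both functions involved are smooth, increasing and of linear growth. Given $F$ and $V^{i-1}$, the variable $G_i$ is a function of $Z'_i$ with derivative $d_i$, so $\E[Z'_iG_i]=\E d_i$. Given $V^{i-1}$, the variable $V_i$ is a function of $G_i$ with derivative $1/d_i$, so $\E[V_iG_i]=\E[1/d_i]$. Since $1/d-d\ge2\log(1/d)$ on $(0,1]$,
\[
\E\langle F,G\rangle=\sum_i\E\Big[\frac1{d_i}-d_i\Big]\ge2\sum_i\E\log\frac{\varphi(G_i)}{p_i(V_i)}.
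\]
The last sum equals $h(V)-h(G)=I(F;V)$.
\end{proof}

\begin{lem}\label{lem:test}
Let $G\sim\cN(0,I_n)$ be independent of $M_1$. Let $U$ be a random variable with $I(G;M_1,U)<\infty$, and let $u(U)\in\R^n$ be square integrable. For every $\lambda>0$,
\begin{align}
H(M_1|U)\le{}& H(M_1|Y,M_2)+I(G;M_1,U)\nonumber\\
&+\tfrac\lambda2\E\|G+X_1-u(U)\|^2\nonumber\\
&-\tfrac n2(1+\log\lambda). \label{eq:test}
\end{align}
The same holds with the users exchanged.
\end{lem}

\begin{proof}
The pair $(M_1,X_1+G)$ has the law of $(M_1,X_1+Z)$. Hence
\[
H(M_1|U,X_1+G)\le H(M_1|X_1+Z)=H(M_1|Y,M_2).
\]
Moreover,
\begin{align*}
&I(M_1;X_1+G|U)=h(X_1+G|U)-h(G|M_1,U)\\
&\quad\le h(G+X_1-u(U))-h(G)+I(G;M_1,U).
\end{align*}
Finally, every random vector $V\in\R^n$ satisfies $h(V)-h(G)\le\frac n2\log(\E\|V\|^2/n)$, and $\log x\le\lambda x-1-\log\lambda$.
\end{proof}

\subsection{Bound on the sum rate}
\begin{thm}\label{thm:lin}
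For all $P_1,P_2>0$, every rate pair achievable for linear computation satisfies
\begin{equation}
R_1+R_2\le C(Q)+\frac{Q^2\,(Q+3\max\{P_1,P_2\})}{6(1+Q)}. \label{eq:main}
\end{equation}
In particular, $R_1+R_2\le C(Q)+\frac23Q^3$.
\end{thm}

\begin{rem}
The proof is not asymptotic. For any two codebooks of length $n$, it shows that
\[
H(X_1)+H(X_2)-2H(X_1+\beta X_2\,|\,Y)
\]
is at most $n$ times the right side of \eqref{eq:main}.
\end{rem}

\begin{proof}
By exchanging the users if necessary, assume $|\beta|\le1$. Subtracting the means of the codebooks changes no entropy and does not increase the average powers. We may therefore assume $\E X_k=0$ and $\E\|X_k\|^2\le nP_k$. Let
\[
W=X_1+\beta X_2,\quad q=\beta^2Q,\quad J=I(S;\beta S+Z).
\]
The pair $(W,M_1)$ determines $M_2$, so
\begin{equation}
H(M)=H(W)+H(M_1|W). \label{eq:split}
\end{equation}
We bound the two terms. The unknown quantity $J$ enters the two bounds with opposite signs.

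\subsubsection{Entropy of the combination}
Observing $S+Z$ is equivalent to observing $\beta S$ and $\sqrt{1-\beta^2}\,S$ in two independent unit noises. The first observation gives information $J$. From it, $S$ can be estimated linearly with mean square error at most $Q/(1+q)$ per coordinate. The second observation therefore adds at most
\[
nC\Big(\frac{(1-\beta^2)Q}{1+q}\Big)=nC(Q)-nC(q).
\]
Since $I(W;Y)\le I(M;Y)=I(S;Y)$, we obtain
\begin{equation}
H(W)\le H(W|Y)+J+nC(Q)-nC(q). \label{eq:first}
\end{equation}

\subsubsection{Construction of the noise}
Let $\bar X_1$ be a copy of $X_1$, independent of everything else, and put
\[
F=\beta(\bar X_1+X_2).
\]
Then $F$ is independent of $M_1$ and has the law of $\beta S$. Apply Lemma~\ref{lem:map} with a fresh noise $Z'$. It gives $G\sim\cN(0,I_n)$ such that $(F,G)$ is independent of $M_1$ and
\[
I(F;G)=J,\quad \E\langle F,G\rangle\ge2J,\quad \E\|F\|^2\le nq.
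\]

\subsubsection{Uncertainty left by the combination}
Apply Lemma~\ref{lem:test} with $U=(W,\bar X_1)$, $\lambda=1+q$ and
\[
u(U)=\frac{W+\beta\bar X_1}{\lambda}=\frac{X_1+F}{\lambda}.
\]
We have $H(M_1|U)=H(M_1|W)$ and
\[
H(M_1|Y,M_2)=H(W|Y,M_2)\le H(W|Y).
\]
The pair $(M_1,U)$ determines $F$, and $G$ depends on this pair only through $F$. Thus $I(G;M_1,U)=J$. Since $X_1$ has mean zero and is independent of $(F,G)$,
\begin{align*}
\frac\lambda2\E\|G+X_1-u(U)\|^2
&=\frac\lambda2\E\Big\|G-\frac F\lambda+\frac q\lambda X_1\Big\|^2\\
&\le\frac n2\Big(\lambda+\frac{q+q^2P_1}{\lambda}\Big)-2J.
\end{align*}
Substituting in \eqref{eq:test},
\begin{align}
H(M_1|W)\le{}&H(W|Y)-J-nC(q)\nonumber\\
&+\frac n2\Big(q+\frac{q+q^2P_1}{1+q}\Big). \label{eq:second}
\end{align}

\subsubsection{Combining the bounds}
Adding \eqref{eq:first} and \eqref{eq:second} cancels $J$. By \eqref{eq:split},
\[
\frac{H(M)-2H(W|Y)}{n}\le C(Q)+\psi(q)+\frac{q^2P_1}{2(1+q)},
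\]
where $\psi(q)=\frac q2+\frac{q}{2(1+q)}-\log(1+q)$. Now $\psi(0)=0$ and
\[
\psi'(q)=\frac{q^2}{2(1+q)^2}\le\frac{d}{dq}\,\frac{q^3}{6(1+q)}.
\]
The excess over $C(Q)$ is thus at most $q^2(q+3P_1)/(6(1+q))$. This is increasing in $q$, and $q\le Q$. Fano's inequality gives $H(W|Y)=o(n)$, and \eqref{eq:main} follows.
\end{proof}

\begin{cor}\label{cor:lin}
For every $P>0$,
\[
0\le\Rl(P)-\tfrac12C(2P)\le\frac{5P^3}{3(1+2P)}.
\]
Hence $\Rl(P)=P/2-P^2/2+O(P^3)$ as $P\to0$, and DF attains the optimal wideband slope for linear computation.
\end{cor}

\section{An Outer Bound for General Relays}
In this section, the relay need not learn a linear combination. In its place we use the codeword sum $S'$ of a second message pair, drawn from the posterior distribution given $Y$. If $S'$ is far from $S$, the last terms of Lemma~\ref{lem:test} grow. But then the second pair carries information about the noise, and the two effects cancel. We take $P_1=P_2=P$ and $R_1=R_2=R$, and write
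\[
\Gamma(P)=C(2P)-C(P)+P+P^2/2.
\]

\begin{thm}\label{thm:gen}
Consider a sequence of codes of symmetric rate $R$ and of random variables $W$ such that $M\to Y\to W$ is a Markov chain. Suppose that $H(M_1|W,M_2)$ and $H(M_2|W,M_1)$ are $o(n)$, and that $I(Y;W|M)\le na+o(n)$. Then
\begin{equation}
(3+2P)R\le\Gamma(P)+2(1+P)a. \label{eq:gen}
\end{equation}
\end{thm}

\begin{rem}
Here $W$ is what the relay delivers to the users, and $a$ is the rate it spends on describing its own noise.
\end{rem}

\begin{proof}
\setcounter{subsubsection}{0}
Draw $M'$ from the conditional law of $M$ given $Y$, so that $M$, $M'$ and $W$ are conditionally independent given $Y$. The joint law of $(M,M',Y,W)$ is symmetric in $M$ and $M'$. Let $S'$ be the sum of the codewords of $M'$, and put
\[
\ell=H(M|Y),\quad j=I(M;Y|M',W),\quad \Delta=S'-S.
\]

\subsubsection{Uncertainty given the second pair}
We have $H(M|M',W)=\ell+j$. Given $W$, either message leaves entropy $o(n)$ in the other. Hence, for $k=1,2$,
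\begin{equation}
H(M_k|M',W)\ge\ell+j-o(n). \label{eq:unc}
\end{equation}

\subsubsection{Distance between the sums}
Let $m=\frac12\E\|\Delta\|^2$. The vector $Y-S'=Z-\Delta$ has the law of $Z$, so $\E\langle Z,\Delta\rangle=m$. It follows that $\E\|Z-\Delta/2\|^2=n-m/2$, and
\begin{align*}
I(Z;\Delta)&\ge h(Z)-h(Z-\Delta/2)\\
&\ge-\frac n2\log\Big(1-\frac{m}{2n}\Big)\ge\frac m4 .
\end{align*}
On the other hand, $Z$ is independent of $M$, so
\[
I(Z;\Delta)\le I(Y;M',W|M)=I(Y;W|M)+j,
\]
where the equality uses the symmetry in $M$ and $M'$. Therefore
\begin{equation}
m\le4j+4na+o(n). \label{eq:dist}
\end{equation}
Set $F_k=S'-X_k$. Expanding the squares and using $\E\|S'\|^2=\E\|S\|^2$ gives
\begin{equation}
\tfrac12\big(\E\|F_1\|^2+\E\|F_2\|^2\big)\le nP+m. \label{eq:energy}
\end{equation}

\subsubsection{Construction of the noise}
Let $Z'$ be a fresh noise. For each value of $M_k$, apply Lemma~\ref{lem:map} to the conditional law of $F_k$. The resulting vector $G_k$ is $\cN(0,I_n)$ for each value of $M_k$, and so is independent of $M_k$. With $J_k=I(M';S'+Z'|M_k)$, it satisfies
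\[
I(G_k;M_k,M',W)=J_k,\qquad \E\langle F_k,G_k\rangle\ge2J_k.
\]
The pair $(M',S'+Z')$ has the law of $(M,Y)$. Together with \eqref{eq:unc}, this gives
\begin{align}
J_k&\ge H(M'|M_k)-\ell\nonumber\\
&=H(M')-H(M_k)+H(M_k|M')-\ell\nonumber\\
&\ge nR+j-o(n). \label{eq:Jk}
\end{align}

\subsubsection{Combining the bounds}
Apply Lemma~\ref{lem:test} to user $k$ with $G=G_k$, $U=(M',W)$, $u(U)=S'$ and $\lambda=1+P$. The first term on the right of \eqref{eq:test} is $o(n)$ by data processing. Using \eqref{eq:unc},
\begin{align*}
\ell+j\le{}&(1-2\lambda)J_k+\tfrac\lambda2\big(n+\E\|F_k\|^2\big)\\
&-\tfrac n2(1+\log\lambda)+o(n).
\end{align*}
Average over $k$ and substitute \eqref{eq:dist}--\eqref{eq:Jk}, noting that $1-2\lambda<0$. The terms in $j$ cancel, leaving
\begin{align*}
\ell/n\le{}&-(1+2P)R+P+P^2/2-C(P)\\
&+2(1+P)a+o(1).
\end{align*}
Since $\ell=H(M)-I(M;Y)\ge2nR-nC(2P)-o(n)$, we obtain \eqref{eq:gen}.
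\end{proof}

\begin{cor}\label{cor:gen}
For every $P>0$,
\begin{align*}
\Rf(P)&\le\frac{\Gamma(P)}{3+2P},\\
\Rx(P)&\le\frac{\Gamma(P)+2(1+P)C(P)}{5+4P}.
\end{align*}
As $P\to0$, these bounds equal $P/2-5P^2/12+O(P^3)$ and $P/2-7P^2/20+O(P^3)$, respectively.
\end{cor}

\begin{proof}
For function computation, let $W$ be the relay's estimate, taken in the range of $w$. By Fano's inequality, Theorem~\ref{thm:gen} applies with $a=0$.

For exchange, let $W=Y_2$. Since $\gamma=0$ and the users are non-adaptive, $M\to Y\to W$ is a Markov chain, and $(M,Y_1)$ has the law of $(M,W)$. Both conditional entropies are therefore $o(n)$. Also $I(Y;W)\le nC(P)$ and
\[
I(M;W)\ge I(M_1;W|M_2)\ge nR-o(n).
\]
Theorem~\ref{thm:gen} thus applies with $a=C(P)-R$.
\end{proof}

\section{A Sparse Scheme Attaining the Third-Order Exponent}
In this section, we show that the exponent in Corollary~\ref{cor:lin} is the correct one. Both users send sums of $L$ columns of the same Gaussian matrix. The relay finds which columns were sent, but not who sent each of them. This saves $\log2$ per column.

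The inner code and its analysis are adapted from the sparse superposition codes of Joseph and Barron \cite{joseph}. The saving from a common codebook is familiar from unsourced random access \cite{poly,fengler}. The outer code follows K\"orner and Marton \cite{km}, and its rate is an instance of \cite[Theorem 1]{lim}. What we need here is the size of the net gain as $P\to0$.

\begin{thm}\label{thm:ach}
As $P\to0$,
\[
\Rl(P)\ge\frac12C(2P)+\Big(\frac{\log2}{8}-o(1)\Big)\frac{P^3}{\log(1/P)}.
\]
Together with Corollary~\ref{cor:lin}, this gives
\[
\Rl(P)=\tfrac14\log(1+2P)+P^{3+o(1)}.
\]
\end{thm}

\subsection{Uncertainty about a sparse support}
For a matrix $A$ and a set $V$ of column indices, let $A_V$ be the sum of the columns in $V$. For $\alpha\in[0,1]$, write $x=\alpha(1-\alpha)$.

\begin{lem}\label{lem:sparse}
Fix $v,\kappa>0$, and let $g=v^2/(4(1+v)^2)$. Let $n\to\infty$ with $k\le N$, $k/n\to\kappa$ and $\log(eN/k)\to C(v)/\kappa$. Let $A$ be an $n\times N$ matrix with i.i.d.\ $\cN(0,v/k)$ entries, and let $V$ be a uniform $k$-subset of $[1:N]$, with $A,V,Z$ independent. Then
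\[
\limsup\tfrac1kH(V|A_V+Z,A)\le r,
\]
where
\begin{equation}
r=\max_{0\le\alpha\le1}\Big\{2h_b(\alpha)+\sqrt{\frac{2xv\,h_b(\alpha)}{\kappa}}-\frac{xg}{\kappa}\Big\}. \label{eq:r}
\end{equation}
\end{lem}

\begin{proof}
By symmetry we may fix $V$. The conditional entropy equals
\[
\E\log\sum_{|V'|=k}\exp\Big(\tfrac12\|Z\|^2-\tfrac12\|Z+A_V-A_{V'}\|^2\Big).
\]
Group the terms by $T=V\setminus V'$, and write $\alpha=|T|/k$. Each $T$ arises from at most $\binom N{\alpha k}$ sets $V'$. By Jensen's inequality, we may move the expectation over the columns outside $V$ inside the logarithm. The Gaussian integral gives the upper bound
\begin{equation}
\E\log\sum_{T\subseteq V}\binom N{\alpha k}e^{-nC(\alpha v)+\Lambda_T}, \label{eq:jensen}
\end{equation}
where
\[
\Lambda_T=\frac{\|Z\|^2}{2}-\frac{\|Z+A_T\|^2}{2(1+\alpha v)}.
\]

Condition on $(Z,A_V)$. Then $Z+A_T\sim\cN(\mu,\tau I_n)$ with $\mu=Z+\alpha A_V$ and $\tau=xv$. Put
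\[
\zeta=\big|\|Z\|^2-n\big|+2|\langle Z,A_V\rangle|+\big|\|A_V\|^2-nv\big|,
\]
so that $\E\zeta=O(\sqrt n)$. For every $\alpha$, the quantity $\|\mu\|^2+n\tau$ is within $\zeta$ of $n(1+\alpha v)$. In particular, the conditional mean of $\Lambda_T$ is at most $\zeta$.

For $\xi\sim\cN(\mu,\tau I_n)$ and $\theta\ge0$,
\begin{align*}
\log\E e^{-\theta\|\xi\|^2}&=-\frac n2\log(1+2\theta\tau)-\frac{\theta\|\mu\|^2}{1+2\theta\tau}\\
&\le-\theta\,\E\|\xi\|^2+\theta^2(n\tau^2+2\tau\|\mu\|^2).
\end{align*}
It follows that
\[
\log\E\big[e^{\theta(\Lambda_T-\zeta)}\mid Z,A_V\big]\le\theta^2\tau(n+\zeta)/2.
\]
There are at most $e^{kh_b(\alpha)}$ sets $T$ of size $\alpha k$. By the Chernoff and union bounds, for $s\ge0$ the inequality
\[
\Lambda_T\le\zeta+\sqrt{2kh_b(\alpha)\,xv\,(n+\zeta)}+s
\]
holds for all $T$, except with conditional probability at most $(k+1)e^{-s^2/(2v(n+\zeta))}$. Integrating over $s$ shows that \eqref{eq:jensen} is at most
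\begin{multline*}
\max_\alpha\Big\{\log\binom N{\alpha k}+kh_b(\alpha)-nC(\alpha v)\\
+\sqrt{2kn\,xv\,h_b(\alpha)}\Big\}+o(n).
\end{multline*}
Now
\[
\log\binom N{\alpha k}\le\alpha k\log\frac{eN}{\alpha k}\le\alpha nC(v)+kh_b(\alpha)+o(n).
\]
Also $C(\alpha v)-\alpha C(v)\ge xg$, because the left side vanishes at $\alpha=0,1$ and has second derivative at most $-2g$. Dividing by $k$ gives \eqref{eq:r}.
\end{proof}

\subsection{Achievable rate}
\begin{proof}[Proof of Theorem~\ref{thm:ach}]
Fix a small $P$. We code over $b$ blocks of $n$ symbols each, first allowing any power $P'>P$.

\subsubsection{Choice of parameters}
Let $v=2P$ and $t_0=\log(1/P)+\log\log(1/P)$. Define $\kappa$ by
\begin{equation}
2t_0+\sqrt{2t_0v/\kappa}=g/\kappa. \label{eq:kappa}
\end{equation}
With $z=2t_0\kappa$, this reads $z+\sqrt{vz}=g$. Since $g\sim P^2$, we get $z\sim g^2/v\sim P^3/2$, and so
\begin{equation}
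\kappa\sim\frac{P^3}{4\log(1/P)}\qquad(P\to0). \label{eq:kasym}
\end{equation}
Let $\nu=2e^{C(v)/\kappa-1}$, which tends to infinity as $P\to0$. Take $L/n\to\kappa/2$, $N/L\to\nu$ and $k=2L$. These parameters satisfy the conditions of Lemma~\ref{lem:sparse}.

We claim that $r\to0$ as $P\to0$. The expression in \eqref{eq:r} vanishes at $\alpha=0,1$. For other $\alpha$, let $t=2+\log(1/x)$ and $\bar\alpha=1-\alpha$. Then
\[
h_b(\alpha)-x\log\tfrac1x=\alpha^2\log\tfrac1\alpha+\bar\alpha^2\log\tfrac1{\bar\alpha}\le2x,
\]
so $h_b(\alpha)\le xt$. The expression is therefore at most
\[
e^{2-t}\big(2t+\sqrt{2tv/\kappa}-g/\kappa\big).
\]
By \eqref{eq:kappa}, this is nonpositive for $t\le t_0$. For $t>t_0$, we have $2t+\sqrt{2tv/\kappa}\le(t/t_0)g/\kappa$, so it is at most
\[
e^{2-t}(t-t_0)\frac{g}{\kappa t_0}\le e^{1-t_0}\frac{g}{\kappa t_0}=O\Big(\frac1{\log(1/P)}\Big).
\]
This proves the claim.

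\subsubsection{Inner codebook generation}
Generate $A$ as in Lemma~\ref{lem:sparse}. Let $\mathcal U$ be the set of binary vectors of length $N$ and weight $L$. Let $U_1,U_2$ be independent and uniform on $\mathcal U$. In one block, the users send $AU_1$ and $AU_2$. The relay receives $Y=AB+Z$, where $B=U_1+U_2$.

Let $K$ be the intersection of the two supports. Add to their union a set $K'$ of $|K|$ further indices, chosen uniformly. By symmetry, the result $V$ is a uniform $2L$-subset. The sets $V,K,K'$ determine $B$, and
\[
A_V+Z=Y-A_K+A_{K'}.
\]
Each index lies in $K$ with probability $(L/N)^2$, and likewise for $K'$. Hence, by Lemma~\ref{lem:sparse},
\begin{align}
H(B|Y,A)&\le H(K)+H(K')+H(V|A_V+Z,A)\nonumber\\
&\le2Nh_b(\nu^{-2})+2Lr+o(n). \label{eq:HB}
\end{align}

The average power $\E[\|AU_1\|^2\mid A]/n$ tends to $P$ in probability, and $A$ is almost surely one-to-one on $\mathcal U$. Since entropy is nonnegative, for large $n$ we can fix a matrix $A$ that is one-to-one on $\mathcal U$, has average power below $P'$, and has $H(B|Y)$ bounded as in \eqref{eq:HB}.

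\subsubsection{Outer codebook generation and decoding}
Use $b$ independent blocks. View $U_1^b$, $U_2^b$ and $B^b=U_1^b+U_2^b$ as vectors over $\mathbb F_3$. Fix $\epsilon>0$, and let $D$ be a uniform random matrix over $\mathbb F_3$ with $Nb$ columns and
\[
s=\lceil b(H(B|Y)+2\epsilon)/\log3\rceil
\]
rows. Suppose for now that the relay knows $DU_1^b$ and $DU_2^b$, and hence $DB^b$.

The relay lists all values of $B^b$ whose posterior probability given $Y^b$ is at least $e^{-b(H(B|Y)+\epsilon)}$. By the law of large numbers, the list contains the true value with probability tending to one. Any other entry has the correct image under $D$ with probability $3^{-s}$. Thus, for some $D$, the relay recovers $B^b$ with vanishing error probability. From $B^b$ it obtains the real sum of the two codewords.

For $d\in\mathbb F_3^s$, let $\mathcal C(d)=\{u\in\mathcal U^b:Du=d\}$. Given $DU_1^b=d_1$ and $DU_2^b=d_2$, the two inputs are independent and uniform on $\mathcal C(d_1)$ and $\mathcal C(d_2)$. For each user,
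\[
\Pr\big\{|\mathcal C(DU_i^b)|<e^{-b\epsilon}3^{-s}|\mathcal U|^b\big\}\le e^{-b\epsilon},
\]
and the probability that the codeword exceeds power $P'$ vanishes. We can therefore fix $d_1,d_2$ so that both codebooks have at least this size, and the conditional probabilities of error and of excess power vanish. The relay now knows $d_1,d_2$ as part of the code.

Delete the codewords of excess power. Then pass to random subsets of equal size, which preserves the expected error probability.

\subsubsection{Rate}
Letting $b\to\infty$ and $\epsilon\to0$ gives
\[
n\Rl(P')\ge\log\binom NL-H(B|Y).
\]
We have $\log\binom NL\ge L(\log\nu+1-1/\nu)-o(n)$ and $h_b(\nu^{-2})\le(1+2\log\nu)/\nu^2$. Also $\log\nu+1=C(v)/\kappa+\log2$. Letting $n\to\infty$ in \eqref{eq:HB},
\[
\Rl(P')\ge\frac{C(2P)}2+\frac\kappa2\Big(\log2-2r-\frac{3+4\log\nu}{\nu}\Big).
\]
The bracket tends to $\log2$ as $P\to0$. Taking $P=P'-P'^4$ and using \eqref{eq:kasym} proves the theorem.
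\end{proof}

\section{Numerical Results}
In this section, we compare the new bounds with DF and with the cut-set bound. Table~\ref{tab} lists the normalized loss $(P/2-R)/P^2$, evaluated from the closed forms in Corollaries~\ref{cor:lin} and~\ref{cor:gen}. For an outer bound, a larger entry means a tighter bound.

At $P=0.01$, the new bounds remove about $93\%$ of the gap between the cut-set bound and DF for linear computation, $66\%$ for function computation, and $40\%$ for exchange. Since $\Rl\le\Rf$, the bound on $\Rf$ also applies to linear computation. At $P=0.1$ it is the tighter of the two.

\begin{table}[t]
\centering
\caption{Normalized loss $(P/2-R)/P^2$}\label{tab}
\begin{tabular}{lcccc}
\hline
$P$ & $0.1$ & $0.05$ & $0.01$ & $\to0$\\
\hline
Cut-set bound & 0.234 & 0.242 & 0.248 & $1/4$\\
Bound on $\Rx$ & 0.308 & 0.328 & 0.345 & $7/20$\\
Bound on $\Rf$ & 0.359 & 0.386 & 0.410 & $5/12$\\
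Bound on $\Rl$ & 0.303 & 0.393 & 0.477 & $1/2$\\
Decode-forward & 0.442 & 0.469 & 0.493 & $1/2$\\
\hline
\end{tabular}
\end{table}

\section{Conclusion}
We have bounded the gain of compute-forward over decode-forward in the Gaussian TWRC with non-adaptive users. When the relay decodes a real linear combination of the codewords, the largest gain in symmetric rate is $P^{3+o(1)}$ at low SNR, and decode-forward has the optimal wideband slope of $1$. For function computation the slope lies in $[1,6/5]$, and for arbitrary relaying on the symmetric channel without direct link it lies in $[1,10/7]$. Both intervals exclude the cut-set value $2$. Whether the slope equals $1$ in these two settings remains open.

\end{document}
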